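\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Input}{\item[\textbf{Input:}]}
\newcommand{\Output}{\item[\textbf{Output:}]}

\begin{document}
\begin{frontmatter}

\title{Linear Error Bounds for Common-Index Randomized Pivoting in the T-Product Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the selection of lateral slices of a tensor when all $p$ Fourier frequencies must share the same indices. For tubal adaptive randomized pivoting (T-ARP) with $r$ slices, the known bound on the expected squared error has a factor of order $r^{\eta}$, where $\eta\ge1$ measures the misalignment of the frequencies. We give two constructions whose factor is linear in $r$. Block T-ARP selects exactly $r$ slices under the same assumptions. It achieves $1+\eta^2r$ for every $p$, $1+\eta r$ for $p\le3$, and $1+(1+p(\eta-1))r$ at the cost of a single matrix pivoting run. For each fixed $p\ge2$ the order $\eta r$ is optimal, whereas T-ARP itself can be superlinear in $r$ for every $\eta>1$. Thinned T-ARP needs no assumptions and achieves the matrix factor $r+1$. It uses $r$ slices in the aligned case and a larger, asymptotically optimal number in general. Bounds for tensor cross approximation and t-DEIM follow.
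\end{abstract}

\end{frontmatter}

\section{Introduction}

The t-product of Kilmer and Martin~\cite{KM} turns a third-order tensor into a family of matrices, one per Fourier frequency. Approximating the tensor by a few of its own lateral slices therefore means solving several column subset selection problems with one index set. Randomized methods for this task include the slice sampling of~\cite{TM}.

For a single matrix, Adaptive Randomized Pivoting (ARP)~\cite{CK} selects $r$ columns from a row-space basis and loses a factor $r+1$ in expected squared error. This matches the optimal constant of~\cite{DRVW}. Akdodshoev, Leplat and Ahmadi-Asl~\cite{ALA} introduced the common-index version T-ARP, which draws each index from the average of the frequency-wise ARP distributions. Assuming rank growth at every frequency and alignment constants $\eta_1,\dots,\eta_r\ge1$, their main theorem gives the factor
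\begin{equation}\label{eq:old}
\Gamma_\eta=\prod_{k=1}^r\Bigl(1+\frac{\eta_k}{r-k+1}\Bigr).
\end{equation}
We know of no better bound in this setting. When all $\eta_k$ equal $\eta$, the product grows like $r^\eta$, so misalignment enters the exponent. When the assumptions fail, the theorem does not apply.

The paper contains the following results.
\begin{itemize}
\item Under the assumptions of~\cite{ALA} and with exactly $r$ slices, we obtain the factor $1+\gamma r$. Here $\gamma=\min\{\eta_r^2,\,1+p(\eta_r-1)\}$ for tubes of length $p$, and $\gamma=\eta_r$ if $p\le3$. Only the last alignment constant appears. This is the one-block case of Theorem~\ref{thm:main}, whose case of $r$ blocks is~\eqref{eq:old}.
\item For each fixed $p\ge2$, no choice of $r$ slices improves the order $\eta r$ in the worst case. T-ARP does not attain this order, so a change of sampling law is necessary (Proposition~\ref{prop:lower}).
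\item Without any assumption, we obtain the factor $r+1$ from at most $\Lambda(1+\ln(Lr/\Lambda))$ slices in expectation (Theorem~\ref{thm:thin}). Here $L=\lfloor p/2\rfloor+1$, and $\Lambda\in[r,Lr]$ is the sum over the indices of the largest frequency-wise leverage score. This count is asymptotically sharp, including its constant (Proposition~\ref{prop:count}).
\end{itemize}

We use the known description of ARP as a determinantal process~\cite{CK,Ep}; see~\cite{BBC} for an earlier determinantal analysis of column selection. The main new step, Lemma~\ref{lem:key}, uses a coupling theorem of Lyons~\cite{Ly} to bound the error of sampling laws that need not be determinantal. Grigori and Xue~\cite{GX} analyze ARP in stages, for one matrix with a growing basis. Common columns for several matrices also arise in fair column subset selection. The two-group method of~\cite{MOT} may select more columns than the target rank, and the bicriteria guarantees of~\cite{SVWZ} are relative to a solution shared by all groups. Our reference subspace may change with the frequency.

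Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:arp} recalls ARP and T-ARP. Section~\ref{sec:main} presents the two constructions and their analysis. Section~\ref{sec:lower} gives worst-case examples, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

For $\mathcal X\in\R^{m\times n\times p}$, let $X_1,\dots,X_p$ be the frontal slices of its discrete Fourier transform along the third mode. The t-product $*$, the tensor transpose and the tensor inverse act on these slices as the matrix product, the conjugate transpose and the matrix inverse~\cite{KM}. Parseval's identity reads $\|\mathcal X\|_F^2=p^{-1}\sum_\ell\|X_\ell\|_F^2$. A tensor is real exactly when $X_1$ is real and $X_{p-\ell+2}=\overline{X_\ell}$ for $\ell\ge2$, so the first $L=\lfloor p/2\rfloor+1$ slices determine it. The tubal rank is $\max_\ell\operatorname{rank}X_\ell$. Truncating the SVD of each slice gives the best approximation $\mathcal X_r$ of tubal rank at most $r$.

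Throughout, $\mathcal V\in\R^{n\times r\times p}$ satisfies $\mathcal V^\top*\mathcal V=\mathcal I_r$, and
\[
\mathcal R=\mathcal X-\mathcal X*\mathcal V*\mathcal V^\top,\qquad
\err(J)=\bigl\|\mathcal X-\mathcal X(:,J,:)*\mathcal V(J,:,:)^{-T}*\mathcal V^\top\bigr\|_F^2 .
\]
We write $[n]=\{1,\dots,n\}$ and $S+j=S\cup\{j\}$.

Let $W\subseteq\C^n$ be a subspace of dimension $d$ with orthogonal projector $K_W$. Put $D_W(S)=\det K_W(S,S)$, with $D_W(\emptyset)=1$. The values of $D_W$ on $d$-element sets form a probability distribution, and a random set $B_W$ with this law satisfies~\cite{Ly}
\begin{equation}\label{eq:incl}
\mathbb P(S\subseteq B_W)=D_W(S)\qquad\text{for all }S\subseteq[n].
\end{equation}
If $D_W(S)>0$, the subspace $W[S]=\{x\in W:x(S)=0\}$ has dimension $d-|S|$. Its projector is $K_W-K_W(:,S)K_W(S,S)^{-1}K_W(S,:)$. The Schur determinant formula gives
\begin{equation}\label{eq:schur}
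D_W(S\cup A)=D_W(S)\,D_{W[S]}(A)\qquad\text{if }A\cap S=\emptyset .
\end{equation}
Set $a_W(j\mid S)=K_{W[S]}(j,j)$. This number is zero for $j\in S$ and equals $D_W(S+j)/D_W(S)$ otherwise. Taking a trace and using $W[S]\subseteq W$, we get
\begin{equation}\label{eq:a}
\sum_j a_W(j\mid S)=d-|S|,\qquad a_W(j\mid S)\le K_W(j,j).
\end{equation}
For $|S|<d$, we define the probability vector $P_W(j\mid S)=a_W(j\mid S)/(d-|S|)$.

\begin{theorem}[{Lyons~\cite[Theorem 6.2]{Ly}, combined with Strassen's theorem}]\label{thm:lyons}
If $W\subseteq W^+$ are subspaces of $\C^n$, then $B_W$ and $B_{W^+}$ can be defined on one probability space so that $B_W\subseteq B_{W^+}$ almost surely.
\end{theorem}

\section{Adaptive randomized pivoting and T-ARP}\label{sec:arp}

Let $V\in\C^{n\times r}$ be an orthonormal basis of $W$. Given the set $S$ selected so far, ARP draws its next index from $P_W(\cdot\mid S)$. By~\eqref{eq:schur}, each ordering of an $r$-set $J$ has probability $D_W(J)/r!$, so the output has the law of $B_W$. One run costs $O(nr^2)$ operations~\cite{CK}. The interpolation error can be written in terms of the same determinants.

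\begin{lemma}[The error as a ratio of determinants]\label{lem:ratio}
Let $|J|=r$ and $D_W(J)>0$. Let $x\in\C^n$ satisfy $x-VV^Hx=\sigma f$ with $\sigma>0$ and $\|f\|_2=1$, and put $W^+=W\oplus\C f$. Then
\[
\|x-VV(J,:)^{-1}x(J)\|_2^2=\sigma^2\,\frac{D_{W^+}(J)}{D_W(J)} .
\]
If $x\in W$, the left side is zero.
\end{lemma}

\begin{proof}
Write $M=V(J,:)$. Interpolation reproduces $W$, and $f\perp W$. Hence the left side equals $\sigma^2(1+\|M^{-1}f(J)\|_2^2)$. By the matrix determinant lemma,
\[
D_{W^+}(J)=\det\bigl(MM^H+f(J)f(J)^H\bigr)=D_W(J)\bigl(1+\|M^{-1}f(J)\|_2^2\bigr).\qedhere
\]
\end{proof}

In the tensor case, let $W_\ell$ be the range of $V_\ell$, and write $D_\ell,a_\ell,P_\ell$ for $D_{W_\ell},a_{W_\ell},P_{W_\ell}$. Call $S$ \emph{admissible} if $D_\ell(S)>0$ for all $\ell$. After an admissible history $S$, T-ARP draws from
\[
q(j\mid S)=\frac1p\sum_{\ell=1}^pP_\ell(j\mid S).
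\]
Indeed, by~\cite[Lemma 4.2]{ALA}, the $a_\ell(j\mid S)$ are the squared row norms of the Fourier slices of its iterate.

\begin{assumption}[Rank growth and alignment~\cite{ALA}]\label{ass}
Every set $S$ with $D_\ell(S)>0$ for some $\ell$ is admissible. There are $\eta_1,\dots,\eta_r\ge1$ such that
\[
q(j\mid S)\le\eta_kP_\ell(j\mid S)
\]
for all $k\le r$, all admissible $S$ with $|S|=k-1$, and all $j$ and $\ell$.
\end{assumption}

This restates~\cite[Assumption 4.8]{ALA}. To see this, note by induction that any ordering of a set with $D_\ell(S)>0$ for some $\ell$ is a T-ARP history of positive probability. The rank-growth condition of~\cite{ALA} requires exactly that such histories be admissible. Under Assumption~\ref{ass}, \cite[Theorem 4.9]{ALA} states that T-ARP satisfies $\E\err(J)\le\Gamma_\eta\|\mathcal R\|_F^2$.

\section{Two common-index constructions}\label{sec:main}

Both constructions choose their indices from $\mathcal V$ alone.

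\subsection{Block T-ARP}

The analysis of T-ARP pays for misalignment once per index. Algorithm~\ref{alg:block} draws whole blocks of indices from a geometric mean of the frequency-wise laws. It will pay only once per block.

\begin{algorithm}[H]
\caption{Block T-ARP}\label{alg:block}
\begin{algorithmic}[1]
\Input A basis $\mathcal V$, integers $0=t_0<t_1<\dots<t_N=r$, and for each block a vector $\alpha\in\R^p_{\ge0}$ with $\sum_\ell\alpha_\ell=1$.
\Output An admissible set $J$ with $|J|=r$.
\State Set $S_0=\emptyset$.
\For{$i=1,\dots,N$}
\State Among the admissible supersets of $S_{i-1}$ of size $t_i$, draw $S_i$ with probability proportional to $\prod_\ell D_\ell(S_i)^{\alpha_\ell}$. If $t_i=t_{i-1}+1$, one may instead draw the new index from $q(\cdot\mid S_{i-1})$.
\EndFor
\State \Return $J=S_N$.
\end{algorithmic}
\end{algorithm}

The next lemma shows that a sampling law only has to be compared with ARP on one index, given all the others.

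\begin{lemma}[One-index comparison]\label{lem:key}
Let $W\subset W^+\subseteq\C^n$ have dimensions $d$ and $d+1$, and let $1\le b\le d$. Let $\pi$ be a probability distribution on the $b$-sets $A$ with $D_W(A)>0$, extended by zero to the other $b$-sets. For $|C|=b-1$, put $\bar\pi(C)=\sum_{j\notin C}\pi(C+j)$. Suppose that
\begin{equation}\label{eq:cond}
\pi(C+j)\le\gamma\,\bar\pi(C)\,P_W(j\mid C)
\end{equation}
whenever $|C|=b-1$, $D_W(C)>0$ and $j\notin C$. Then
\[
\E_{A\sim\pi}\frac{D_{W^+}(A)}{D_W(A)}\le1+\frac{\gamma b}{d-b+1}.
\]
\end{lemma}

\begin{proof}
In this proof $A$ ranges over $b$-sets and $C$ over $(b-1)$-sets. Let $h(A)=\pi(A)/D_W(A)$ if $D_W(A)>0$, and $h(A)=0$ otherwise. By Theorem~\ref{thm:lyons}, we can couple $B=B_W$ and $B_{W^+}$ so that $B_{W^+}=B+j$ for a random index $j\notin B$. Applying~\eqref{eq:incl} to $W^+$ gives
\[
\sum_Ah(A)D_{W^+}(A)=\E\sum_{A\subseteq B+j}h(A)
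=\E\sum_{A\subseteq B}h(A)+\E\sum_{C\subseteq B}h(C+j).
\]
The left side is the expectation to be bounded. By~\eqref{eq:incl}, the first term on the right equals $\sum_Ah(A)D_W(A)=1$.

For the second term, every $C\subseteq B$ has $D_W(C)>0$ almost surely, and
\[
P_W(j\mid C)=\frac{D_W(C+j)}{(d-b+1)D_W(C)} .
\]
Therefore~\eqref{eq:cond} yields
\[
h(C+j)\le\frac{\gamma}{d-b+1}\,\frac{\bar\pi(C)}{D_W(C)},
\]
which is also true when $D_W(C+j)=0$. This bound does not involve $j$. Using~\eqref{eq:incl} once more, the second term is at most $\gamma(d-b+1)^{-1}\sum_C\bar\pi(C)$. Finally, $\sum_C\bar\pi(C)=b$, because each $b$-set has $b$ subsets of size $b-1$.
\end{proof}

We now verify~\eqref{eq:cond} for geometric means. For an admissible $S$ with $|S|<r$, let $g_\alpha(\cdot\mid S)$ be the probability vector proportional to $\prod_\ell P_\ell(j\mid S)^{\alpha_\ell}$ on the indices $j\notin S$ for which $S+j$ is admissible.

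\begin{lemma}[Choice of the exponents]\label{lem:rules}
Let Assumption~\ref{ass} hold, fix $k\le r$, and write $\eta=\eta_k$. In each of the following cases, $g_\alpha(j\mid S)\le\gamma P_\ell(j\mid S)$ for all $j$, all $\ell$ and all admissible $S$ of size $k-1$.
\begin{enumerate}
\item[(a)] All $\alpha_\ell$ equal $1/p$, and $\gamma=\eta^2$.
\item[(b)] $\alpha$ is a coordinate vector, and $\gamma=1+p(\eta-1)$.
\item[(c)] $p\in\{2,3\}$, $\eta>1$ and $\gamma=\eta$. The nonzero exponents are $\alpha_1=1-\beta$ and $\alpha_2=\beta$, where
\[
\beta=\frac{\ln(1/u)}{\ln(v/u)},\qquad u=\frac1{1+p(\eta-1)},\qquad v=\frac{p\eta-1}{p-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We suppress $S$ and consider only the common support of the $P_\ell$.

(a) The geometric mean $G$ of the $P_\ell$ satisfies $q/\eta\le G\le q$, by alignment and the AM--GM inequality. Thus $\sum_jG(j)\ge1/\eta$, and $g_\alpha\le\eta G\le\eta q\le\eta^2P_\ell$.

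(b) Here $g_\alpha=P_\nu$ for some $\nu$. Since $pq\ge P_\nu+(p-1)q/\eta$, we have
\[
P_\nu\le\Bigl(p-\frac{p-1}\eta\Bigr)q\le(p\eta-p+1)P_\ell .
\]

(c) For $p=3$, conjugate symmetry gives $P_3=P_2$. So in both cases $q=P_1\phi(x)$, where $x=P_2/P_1$ and $\phi(x)=(1+(p-1)x)/p$. Alignment says that $\phi(x)\le\eta$ and $\phi(x)\le\eta x$. Equivalently, $u\le x\le v$, and at the endpoints $\phi(v)=\eta$ and $\phi(u)=\eta u$.

As $u<1<v$, we have $0<\beta<1$. The definition of $\beta$ gives $c:=v^\beta=u^{\beta-1}$. The concave function $x^\beta$ then agrees with the affine function $c\phi(x)/\eta$ at $u$ and $v$, and so dominates it on $[u,v]$. Consequently,
\[
\sum_jP_1(j)\,x(j)^\beta\ge\frac c\eta\sum_jq(j)=\frac c\eta .
\]
On the other hand, $P_1x^\beta\le cP_1$ and $P_1x^\beta=P_2x^{\beta-1}\le cP_2$. Dividing by the sum above proves the claim.
\end{proof}

If $\eta=1$ or $p=1$, rule (b) already gives $\gamma=\eta$.

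\begin{theorem}[Expected error of block T-ARP]\label{thm:main}
Let Assumption~\ref{ass} hold. In block $i$ of Algorithm~\ref{alg:block}, use a rule of Lemma~\ref{lem:rules} with $k=t_i$, and let $\gamma_i$ be its constant. For a block of length one drawn from $q$, let $\gamma_i=\eta_{t_i}$. Then, for every $\mathcal X\in\R^{m\times n\times p}$,
\begin{equation}\label{eq:main}
\E\err(J)\le\prod_{i=1}^N\Bigl(1+\frac{(t_i-t_{i-1})\gamma_i}{r-t_i+1}\Bigr)\|\mathcal R\|_F^2 .
\end{equation}
In particular, a single block with the best applicable rule gives
\[
\E\err(J)\le(1+\gamma r)\|\mathcal R\|_F^2,\qquad
\gamma=\begin{cases}\eta_r,&p\le3,\\ \min\{\eta_r^2,\ 1+p(\eta_r-1)\},&p\ge4.\end{cases}
\]
\end{theorem}

\begin{proof}
Fix a frequency $\ell$ and a row $x^H$ of $X_\ell$, and write $W=W_\ell$. If $x\in W$, this row is reproduced exactly. Otherwise, take $\sigma$ and $W^+$ from Lemma~\ref{lem:ratio}, and put $\varrho(S)=D_{W^+}(S)/D_W(S)$ for admissible $S$. The row contributes $\sigma^2\varrho(J)$ to the squared error at frequency $\ell$, and $\sigma^2$ to $\|R_\ell\|_F^2$.

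Condition on $S=S_{i-1}$, and let $\pi$ be the law of $A=S_i\setminus S$. Since $K_{W^+}\succeq K_W$, we have $D_{W^+}(S)\ge D_W(S)>0$. Hence $W[S]\subset W^+[S]$ have dimensions $d=r-t_{i-1}$ and $d+1$. By~\eqref{eq:schur},
\[
\varrho(S_i)=\varrho(S)\,\frac{D_{W^+[S]}(A)}{D_{W[S]}(A)} .
\]

Let $b=t_i-t_{i-1}$, and let $C$ be a $(b-1)$-set with $D_{W[S]}(C)>0$. Then $C$ is disjoint from $S$, and $S\cup C$ is admissible of size $t_i-1$. For each frequency $\nu$, the determinant $D_\nu(S\cup C+j)$ is proportional to $P_\nu(j\mid S\cup C)$ as a function of $j\notin S\cup C$. It follows that
\[
\frac{\pi(C+j)}{\bar\pi(C)}=g_\alpha(j\mid S\cup C)\le\gamma_iP_\ell(j\mid S\cup C)=\gamma_iP_{W[S]}(j\mid C).
\]
For a block of length one drawn from $q$, the same bound is Assumption~\ref{ass}. Lemma~\ref{lem:key} therefore applies to $W[S]\subset W^+[S]$. Since $d-b+1=r-t_i+1$, it gives
\[
\E[\varrho(S_i)\mid S_{i-1}]\le\Bigl(1+\frac{b\gamma_i}{r-t_i+1}\Bigr)\varrho(S_{i-1}).
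\]
We iterate from $\varrho(\emptyset)=1$, sum over rows and frequencies, and apply Parseval's identity.
\end{proof}

\begin{remark}[Comparison with T-ARP]
With $r$ blocks drawn from $q$, Algorithm~\ref{alg:block} is T-ARP and~\eqref{eq:main} is~\eqref{eq:old}. The best choice of blocks is thus never worse than~\eqref{eq:old}. Short blocks can be preferable when $r$ is small or when the early $\eta_k$ are well below $\eta_r$. For a constant $\eta_k=\eta>1$, one block lowers the order from $r^\eta$ to $r$. For example, if $p=3$, $r=60$ and $\eta=3$, then $\Gamma_\eta=39711$, while rules (a), (b) and (c) give $541$, $421$ and $181$.
\end{remark}

\begin{remark}[Cost]
One block with rule (b) is matrix ARP applied to a single $V_\nu$. It attains the linear rate in $O(nr^2)$ operations and does not require the $\eta_k$. Rules (a) and (c) have explicit weights, but we do not know how to sample long blocks from them in polynomial time. Rule (c) also requires a valid value of $\eta_{t_i}$.
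\end{remark}

\subsection{Thinned T-ARP}

We now drop Assumption~\ref{ass}. More than $r$ slices may then be necessary, for instance when the $V_\ell$ have disjoint row supports. Independent ARP runs at the $L$ nonredundant frequencies use up to $Lr$ slices. Algorithm~\ref{alg:thin} couples these runs through shared proposals, which each frequency accepts or ignores. Rejection sampling for a single determinantal law appears in~\cite{DCMW,Ep}. Here the proposal is the pointwise maximum of all current scores, so every proposal is used by some frequency.

\begin{algorithm}[H]
\caption{Thinned T-ARP}\label{alg:thin}
\begin{algorithmic}[1]
\Input A basis $\mathcal V$.
\Output Sets $J_1,\dots,J_L$ of size $r$ and their union $J$.
\State Set $J_1=\dots=J_L=\emptyset$.
\While{$|J_\ell|<r$ for some $\ell$}
\State Compute $\omega_j=\max_{\ell\le L}a_\ell(j\mid J_\ell)$ and $\Omega=\sum_j\omega_j$.
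\State Draw $j$ with probability $\omega_j/\Omega$, and independently $\xi$ uniform in $(0,1]$.
\State Add $j$ to every $J_\ell$ with $a_\ell(j\mid J_\ell)\ge\xi\omega_j$.
\EndWhile
\State \Return $J_1,\dots,J_L$ and $J=\bigcup_\ell J_\ell$.
\end{algorithmic}
\end{algorithm}

Define $\mathcal T\in\R^{|J|\times n\times p}$ as follows. For $\ell\le L$, the rows of $T_\ell$ indexed by $J_\ell$ form the matrix $V_\ell(J_\ell,:)^{-H}V_\ell^H$, and its other rows are zero. The remaining slices are given by conjugation. Then $\mathcal X(:,J,:)*\mathcal T$ is real, has tubal rank at most $r$, and is built from actual lateral slices. Put
\[
\Lambda=\sum_{j=1}^n\max_{\ell}\|V_\ell(j,:)\|_2^2\in[r,Lr].
\]

\begin{theorem}[Expected error without assumptions]\label{thm:thin}
For every $\mathcal V$ and $\mathcal X$, Algorithm~\ref{alg:thin} stops after at most $Lr$ rounds and satisfies
\[
\E\|\mathcal X-\mathcal X(:,J,:)*\mathcal T\|_F^2\le(r+1)\|\mathcal R\|_F^2,\qquad
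\E|J|\le\Lambda\Bigl(1+\ln\frac{Lr}{\Lambda}\Bigr).
\]
If Assumption~\ref{ass} holds with all $\eta_k=1$, the algorithm coincides with T-ARP and $|J|=r$.
\end{theorem}

\begin{proof}
In each round, a frequency attaining the maximum $\omega_j$ accepts the proposal. This bounds the number of rounds by $Lr$. Given the past, frequency $\ell$ adds index $j$ with probability $a_\ell(j\mid J_\ell)/\Omega$. In particular, $D_\ell(J_\ell)$ stays positive.

We first identify the law of $J_\ell$. Fix an $r$-set $B$ with $D_\ell(B)>0$. Let $M=D_\ell(B)/D_\ell(J_\ell)$ if $J_\ell\subseteq B$, and $M=0$ otherwise. Suppose that $J_\ell=S\subseteq B$. With probability $1-(r-|S|)/\Omega$, nothing is added to $J_\ell$. Adding $j\in B\setminus S$ divides $M$ by $a_\ell(j\mid S)$, and adding any other index makes $M$ zero. The conditional expectation of $M$ after the round is therefore
\[
M\Bigl(1-\frac{r-|S|}{\Omega}\Bigr)+\sum_{j\in B\setminus S}\frac{M}{\Omega}=M .
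\]
Thus $M$ is a martingale. It starts at $D_\ell(B)$ and ends at the indicator of $\{J_\ell=B\}$. Hence $J_\ell$ has the law of $B_{W_\ell}$.

This law satisfies~\eqref{eq:cond} with $b=d=r$ and $\gamma=1$. Lemmas~\ref{lem:ratio} and~\ref{lem:key} give the factor $r+1$ at each frequency, and Parseval's identity gives the error bound.

To count the rounds, we adapt the analysis of greedy set covering~\cite{Lo}. Let
\[
\Delta=\sum_{\ell\le L}(r-|J_\ell|),\qquad
\Phi(\Delta)=\sum_{i=1}^{\Delta}\min\{1,\Lambda/i\}.
\]
Each round lowers $\Delta$ by at least one. By~\eqref{eq:a}, its conditional expected decrease is $\Delta/\Omega\ge\Delta/\Lambda$. If $\Delta\le\Lambda$, then $\Phi$ drops by at least one. If $\Delta>\Lambda$, each term removed from $\Phi$ is at least $\Lambda/\Delta$, so $\Phi$ drops by at least one in conditional expectation. The expected number of rounds, and hence $\E|J|$, is at most
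\[
\Phi(Lr)\le\int_0^{Lr}\min\{1,\Lambda/y\}\,dy=\Lambda\Bigl(1+\ln\frac{Lr}\Lambda\Bigr).
\]

Finally, if all $\eta_k=1$, the vectors $a_\ell(\cdot\mid S)$ coincide for every admissible $S$. Every proposal then has law $q$ and is accepted by all frequencies.
\end{proof}

The algorithm makes $Lr$ ordinary ARP updates and $O(nL)$ further operations per round, so it runs in polynomial time. If the initial leverage scores of the frequencies agree up to a constant factor, then $\Lambda=O(r)$ and $\E|J|=O(r\ln(2p))$.

\subsection{Consequences for t-CSSP, t-DEIM and cross approximation}

Let $\Gamma$ denote the factor in~\eqref{eq:main} for Algorithm~\ref{alg:block}, under Assumption~\ref{ass}, and let $\Gamma=r+1$ for Algorithm~\ref{alg:thin}. For Algorithm~\ref{alg:block}, set $J_\ell=J$ and $\mathcal T=\mathcal V(J,:,:)^{-T}*\mathcal V^\top$. For Algorithm~\ref{alg:thin}, conjugate frequencies use the same set $J_\ell$. The reductions below follow~\cite{CK,ALA}.

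\begin{corollary}[Slice selection and t-DEIM]
Let $\Pi_J$ be the orthogonal projector onto the t-span of $\mathcal X(:,J,:)$. If $\mathcal V$ consists of the $r$ leading right singular tensors of $\mathcal X$, then
\[
\E\|\mathcal X-\Pi_J*\mathcal X\|_F^2\le\Gamma\|\mathcal X-\mathcal X_r\|_F^2 .
\]
For any $\mathcal V$ and any $\mathcal F\in\R^{n\times1\times p}$,
\[
\E\|\mathcal F-\mathcal T^\top*\mathcal F(J,:,:)\|_F^2\le\Gamma\|\mathcal F-\mathcal V*\mathcal V^\top*\mathcal F\|_F^2 .
\]
\end{corollary}

\begin{proof}
The orthogonal projection is at least as accurate as $\mathcal X(:,J,:)*\mathcal T$, and $\mathcal R=\mathcal X-\mathcal X_r$ for the leading basis. For the second bound, take $\mathcal X=\mathcal F^\top$ and transpose.
\end{proof}

\begin{corollary}[Cross approximation]
Suppose that every $X_\ell(:,J_\ell)$ has rank $r$ almost surely. Let $\mathcal Q$ be a real tensor whose Fourier slices are orthonormal bases of the ranges of these matrices. Apply either algorithm to $\mathcal Q$, with a factor at most $\Gamma'$ for every outcome of the first call, to obtain $I_\ell$ and $I$. Let $U_\ell$ equal $X_\ell(I_\ell,J_\ell)^{-1}$ in rows $J_\ell$ and columns $I_\ell$, and zero elsewhere. Then
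\[
\E\|\mathcal X-\mathcal X(:,J,:)*\mathcal U*\mathcal X(I,:,:)\|_F^2\le\Gamma\Gamma'\|\mathcal R\|_F^2 .
\]
Two calls of Algorithm~\ref{alg:thin} give the factor $(r+1)^2$ without any alignment assumption.
\end{corollary}

\begin{proof}
Write $X_\ell(:,J_\ell)=Q_\ell G_\ell$ with $G_\ell$ invertible. The matrix $Q_\ell(I_\ell,:)$ is invertible by construction, so $U_\ell$ is well defined. The $\ell$th Fourier slice of the approximation is $Q_\ell Q_\ell(I_\ell,:)^{-1}X_\ell(I_\ell,:)$.

Conditionally on the first call, apply Theorem~\ref{thm:main} or~\ref{thm:thin} to $\mathcal X^\top$ and $\mathcal Q$. The expected squared error is at most
\[
\Gamma'\|\mathcal X-\mathcal Q*\mathcal Q^\top*\mathcal X\|_F^2\le\Gamma'\|\mathcal X-\mathcal X(:,J,:)*\mathcal T\|_F^2 .
\]
Taking the expectation over the first call finishes the proof.
\end{proof}

\section{Worst-case examples}\label{sec:lower}

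\subsection{Exactly \texorpdfstring{$r$}{r} slices}

\begin{proposition}[Lower bounds under alignment]\label{prop:lower}
Let $r\ge1$, $p\ge2$ and $\eta>1$. In each statement below, the example satisfies Assumption~\ref{ass} with all $\eta_k=\eta$, and $\mathcal V$ is the leading right singular basis of $\mathcal X$.
\begin{enumerate}
\item[(i)] There is an example in which every $r$-set $J$ has $\err(J)\ge(1+\theta r)\|\mathcal R\|_F^2>0$, where
\[
\theta=\frac{\eta^2}{2\eta-1}>\frac\eta2\quad(p\text{ even}),\qquad
\theta=\frac{(\eta+1)^2}{4\eta}>\frac\eta4\quad(p\text{ odd}).
\]
\item[(ii)] For even $p$ and every $\delta\in(0,1)$, there is an example in which T-ARP has
\[
\E\err(J)\ge(1-\delta)\prod_{s=1}^r\Bigl(1+\frac\vartheta s\Bigr)\|\mathcal R\|_F^2>0,\qquad
\vartheta=\frac12+\frac{\eta}{2\sqrt{2\eta-1}}>1 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Take $m=n=r+1$, and divide the frequencies into two types. For even $p$, the odd $\ell$ have type $1$ and the even $\ell$ have type $2$. For odd $p$, only $\ell=1$ has type $1$. Conjugate frequencies have the same type. From now on, the subscript $\nu\in\{1,2\}$ refers to the type, and $p_\nu$ is the number of frequencies of that type.

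Give each $j\in[n]$ a label in $\{1,2\}$. For parameters $\kappa>1$ and $0<\lambda\le1$, let $w_{\nu j}=\kappa$ if $j$ has label $\nu$, and $w_{\nu j}=1$ otherwise. Define
\[
Z_\nu=\sum_jw_{\nu j}\lambda^j,\qquad
\mu_\nu(j)=\frac{w_{\nu j}\lambda^j}{Z_\nu},\qquad
c_\nu=\bigl(\sqrt{\mu_\nu(j)}\bigr)_{j\in[n]} .
\]
Let $V_\nu$ be a real orthonormal basis of $c_\nu^\perp$, and set $X_\nu=V_\nu V_\nu^\top+\varepsilon_\nu c_\nu c_\nu^\top$ with $0<\varepsilon_\nu<1$.

With $U=[n]\setminus S$, we have $D_\nu(S)=\mu_\nu(U)$. Thus all sets of size at most $r$ are admissible, and
\begin{equation}\label{eq:ex}
a_\nu(j\mid S)=\frac{\mu_\nu(U\setminus\{j\})}{\mu_\nu(U)},\qquad j\in U .
\end{equation}
If $J$ omits the index $i$, Lemma~\ref{lem:ratio} with $W^+=\C^n$ gives
\begin{equation}\label{eq:exerr}
\frac{\err(J)}{\|\mathcal R\|_F^2}=\frac{\sum_\nu p_\nu\varepsilon_\nu^2/\mu_\nu(i)}{\sum_\nu p_\nu\varepsilon_\nu^2}.
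\end{equation}

(i) Take $\lambda=1$, with $\kappa=2\eta-1$ for even $p$ and $\kappa=\eta$ for odd $p$. If $|U|=s+1\ge2$, then~\eqref{eq:ex} places $1/a_\nu(j\mid S)$ between $1+1/(\kappa s)$ and $1+\kappa/s$. The ratio of these two bounds is at most $\kappa$, so $\kappa^{-1}\le P_1/P_2\le\kappa$. This gives $q\le\frac{1+\kappa}2P_\nu$ for even $p$ and $q\le\kappa P_\nu$ for odd $p$, as required.

Use the two labels $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$ times, and choose $p_\nu\varepsilon_\nu^2$ proportional to $1/Z_\nu$. We have $Z_1+Z_2=(1+\kappa)n$ and $Z_1Z_2=\kappa n^2+(\kappa-1)^2n_1n_2$. Also $n_1n_2\ge nr/4$. For every $i$, the ratio~\eqref{eq:exerr} equals
\[
\frac{1+1/\kappa}{1/Z_1+1/Z_2}=\frac{Z_1Z_2}{\kappa n}
\ge n+\frac{(\kappa-1)^2}{4\kappa}\,r=1+\frac{(\kappa+1)^2}{4\kappa}\,r=1+\theta r .
\]

(ii) Take $\kappa=\sqrt{2\eta-1}$ and $\varepsilon_1=\varepsilon_2$. For every nonempty set $A$, the ratio $Z_2\mu_2(A)/(Z_1\mu_1(A))$ lies in $[\kappa^{-1},\kappa]$. By~\eqref{eq:ex}, $\kappa^{-2}\le P_1/P_2\le\kappa^2$. So alignment holds with constant $(1+\kappa^2)/2=\eta$, for all labels and all $\lambda$.

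Record a run of T-ARP as a permutation $\tau=(j_1,\dots,j_r,j_{r+1})$, where $j_{r+1}=i$ is the omitted index. Let $u_k=\min\{j_k,\dots,j_{r+1}\}$, so that $u_1=1$ and $u_{r+1}=i$. Put
\[
\chi(j,j')=\frac12\sum_\nu\frac{w_{\nu j'}}{w_{\nu j}} .
\]
This equals $1$ for equal labels and $(\kappa+\kappa^{-1})/2$ for different labels.

As $\lambda\to0$, the smallest index of a set dominates its $\mu_\nu$-mass. By~\eqref{eq:ex}, the $k$th step of $\tau$ therefore has probability
\[
(1+o(1))\,\frac{\lambda^{u_{k+1}-u_k}\,\chi(u_k,u_{k+1})}{r-k+1}.
\]
The ratio~\eqref{eq:exerr} is $(1+o(1))\lambda^{1-i}\chi(i,1)$. The powers of $\lambda$ cancel in the product, and $\chi(i,1)\ge1$. Hence
\begin{equation}\label{eq:limit}
\lim_{\lambda\to0}\frac{\E\err(J)}{\|\mathcal R\|_F^2}\ge\frac1{r!}\sum_\tau\prod_{k=1}^r\chi(u_k,u_{k+1}).
\end{equation}

Now average the right side over independent uniform labels. Let $z(\tau)$ be the number of distinct $u_k$, which is the number of right-to-left minima of $\tau$. Along these $z(\tau)$ distinct indices, the label changes are independent and have probability $1/2$. Each step between them contributes $\frac12\bigl(1+\frac{\kappa+\kappa^{-1}}2\bigr)=\vartheta$ on average. The product in~\eqref{eq:limit} thus has mean $\vartheta^{z(\tau)-1}$.

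The classical identity $\sum_\tau y^{z(\tau)}=y(y+1)\cdots(y+r)$ (see~\cite[Section 1.3]{St}) shows that the right side of~\eqref{eq:limit} has mean $\prod_{s=1}^r(1+\vartheta/s)$. Some labeling attains at least this mean. Fix it and take $\lambda$ small enough.
\end{proof}

Part (i) shows that the one-block bound is optimal within a factor $2$ for $p=2$, within a factor $4$ for $p=3$, and within a factor $4p$ in general. Part (ii) shows that the error factor of T-ARP can grow like $r^\vartheta$, with an exponent that is unbounded in $\eta$. No sharper analysis of T-ARP could therefore give a linear bound.

\subsection{The number of slices without alignment}

\begin{proposition}[Lower bound on the number of slices]\label{prop:count}
For every $\delta\in(0,1)$ there is a $t_*$ with the following property. Let $g\ge\max\{r,2\}$ be an integer with $t=Lr/g\ge t_*$. Then there are $n$ and $\mathcal V$ with $\Lambda\le g$ such that $\mathcal X=\mathcal V^\top$ does not lie in the t-span of any set of at most $(1-\delta)(g-1)\ln t$ of its lateral slices.
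\end{proposition}

\begin{proof}
Put $a=\lceil\ln^2t\rceil$, $n=ga$ and $k=\lfloor(1-\delta)(g-1)\ln t\rfloor$. Independently for each $\ell\le L$, take a uniform random permutation of $[n]$. Let $A_{\ell1},\dots,A_{\ell r}$ be its first $r$ consecutive groups of $a$ entries. The columns of $V_\ell$ are the normalized indicator vectors of these disjoint sets, and the remaining frequencies are given by conjugate symmetry. Every squared row norm is at most $1/a$, so $\Lambda\le g$.

Fix a $k$-set $J$. For large $t$, we have $n-k-a\ge(g-1)(a-\ln t)>0$. Using $1-y\ge e^{-y/(1-y)}$, the probability that $J$ misses a given $A_{\ell s}$ is
\[
\zeta=\prod_{i=0}^{k-1}\Bigl(1-\frac a{n-i}\Bigr)\ge\exp\Bigl(-\frac{ka}{n-k-a}\Bigr)\ge t^{-1+\delta/2}.
\]
The last step holds once $t\ge t_*(\delta)$, because $a/(a-\ln t)\to1$.

A uniformly permuted real vector is negatively associated~\cite{JP}. In particular, for nonnegative increasing functions of disjoint groups of its coordinates, the mean of the product is at most the product of the means. Apply this to the indicator vector of $J$ at each frequency. The probability that $J$ meets all $Lr=gt$ sets is then at most $(1-\zeta)^{gt}\le e^{-gt^{\delta/2}}$.

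There are at most $2^{ga}$ choices of $J$, and $2^{ga}e^{-gt^{\delta/2}}<1$ for large $t$. Hence, in some outcome, every set $J$ of size at most $k$ misses some $A_{\ell s}$. Row $s$ of $X_\ell(:,J)$ is then zero, while row $s$ of $X_\ell$ is not.
\end{proof}

In this example $\mathcal R=0$. Any method with a finite error factor must therefore use more than $(1-\delta)(g-1)\ln t$ slices almost surely. The function $y\mapsto y(1+\ln(Lr/y))$ increases on $(0,Lr]$, so Theorem~\ref{thm:thin} uses at most $g(1+\ln t)$ slices in expectation whenever $\Lambda\le g$. The two counts agree to first order as $g,t\to\infty$.

\section{Conclusion and future work}\label{sec:concl}

Misalignment between Fourier frequencies need not change the order of the error in $r$. Under the assumptions made for T-ARP, drawing the $r$ indices as one block replaces a factor of order $r^\eta$ by $1+\gamma r$. Without these assumptions, thinning recovers the matrix factor $r+1$ from an asymptotically optimal number of common slices.

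Two questions are left open. The first is whether a bound of order $\eta r$ holds uniformly in $p$; our uniform upper bound has order $\eta^2r$, and our lower bound has order $\eta r$. The second is whether a polynomial-time method with exactly $r$ slices can achieve a factor that is linear in $r$ and independent of $p$.

\end{document}
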